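# Adaptive basis selection can remove the saturation of additive smoothing splines in three or more variables

Claude

*Autonomous unpublished manuscript*

## Summary

Basis selection for smoothing splines is normally judged by whether it preserves the convergence rate of the full basis. That rate saturates: for cubic splines it is at best $n^{-8/9}$, however smooth the regression function. We show that a subset of the basis functions can do polynomially better. We consider additive splines with penalty order at least two, Gaussian errors, a design density bounded above and below, and smooth regression functions that satisfy the natural boundary conditions and lie outside the null space of the penalty. With three or more predictors, we select data points so that the ordinary penalized least squares fit inherits the known rate of any pilot estimator, up to the parametric rate. For cubic splines this takes $O(n^{1/8})$ basis functions, and the number used has the smallest possible order. In contrast, rules that use only the predictors remain saturated, as do rules that select $o(n)$ points using only the responses, including adaptive basis sampling. With one predictor, every rule is saturated in the usual penalized loss.

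*Some key words*: Additive model; Basis selection; Cauchy functional equation; Nyström method; Penalized least squares; Saturation.

## 1. Introduction

Suppose that
$$y_i=\eta_0(x_i)+\epsilon_i\qquad(i=1,\ldots,n),$$
with $x_i\in[0,1]^d$. A smoothing spline estimates $\eta_0$ by minimizing
$$\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta)\tag{1}$$
over a space $\mathcal H=\mathcal N_J\oplus\mathcal H_J$. Here $\mathcal N_J$ is the null space of the penalty $J$, and $\mathcal H_J$ has reproducing kernel $R_J$. Basis selection picks a few data points $x_1^*,\ldots,x_{n^*}^*$, which we call knots, and minimizes (1) over the effective model space
$$\mathcal H_E=\mathcal N_J\oplus\mathrm{span}\{R_J(x_j^*,\cdot):j=1,\ldots,n^*\}.$$
We write $\hat\eta_E$ for the minimizer.

Gu & Kim (2002) sampled the knots uniformly. Ma et al. (2015) let the responses guide the choice, by slicing their range and sampling within slices. They obtained the squared error rate $n^{-pr/(pr+1)}$ of the full basis with slightly more than $n^{2/(pr+1)}$ knots, where $r$ describes the penalty and $p\in[1,2]$ the smoothness of $\eta_0$. Space-filling selection (Meng et al., 2020, 2022) and analyses of the Nyström method (Bach, 2013; Rudi et al., 2015) keep this rate with fewer knots. The full basis is the benchmark throughout, and Meng et al. (2022) describe its rate as a lower bound for every subset. For $p\leqslant2$ this is correct in the minimax sense.

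For $p>2$ the full basis is no longer optimal. Its rate stays at $n^{-2r/(2r+1)}$, an effect known as saturation and proved for kernel ridge regression by Li et al. (2023). The remedies we know of change the estimator. They replace the quadratic penalty by another spectral filter (Bauer et al., 2007; Dicker et al., 2017), possibly after subsampling (Wang & Wang, 2026), or they use different features (Zhu & Li, 2026).

In this paper we ask whether the restriction $p\leqslant2$ in Ma et al. (2015) can be lifted by changing only the choice of data points. For additive splines with $d\geqslant3$, under the conditions in §4·1, it can be lifted entirely. We place the knots near the zero set of a smoothed residual, so that $\mathcal H_E$ approximates the signal but is almost orthogonal to the realized noise.

We also prove three lower bounds. The number of knots in our construction has optimal order. Neither the predictors alone nor slicing of the responses can remove saturation. Finally, for $d=1$ no selection can remove it in the loss used by Ma et al. (2015).

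## 2. Additive smoothing splines

Fix an integer $m\geqslant2$ and put $r=2m$; cubic splines have $m=2$. We write an additive function as $f(x)=f_\emptyset+\sum_{l=1}^df_l(x_{\langle l\rangle})$ with $\int_0^1f_l=0$. Let $\mathcal H$ consist of the additive functions with components in the Sobolev space $W^{m,2}[0,1]$, and let
$$J(f)=\sum_{l=1}^d\int_0^1(f_l^{(m)})^2.$$
As in Gu (2013), $\mathcal H_J$ is defined by $f_\emptyset=0$ and $\int_0^1f_l^{(j)}=0$ for $0\leqslant j<m$. Its kernel is $R_J(z,x)=\sum_lR(z_{\langle l\rangle},x_{\langle l\rangle})$, where
$$R(s,s')=k_m(s)k_m(s')+(-1)^{m-1}k_{2m}(|s-s'|)$$
and $j!\,k_j$ is the $j$th Bernoulli polynomial. If $P$ denotes the projection onto $\mathcal H_J$ along $\mathcal N_J$, then
$$J\{R_J(z,\cdot),f\}=(Pf)(z)\qquad(f\in\mathcal H).\tag{2}$$
Put $L=(-1)^m\,\mathrm d^{2m}/\mathrm ds^{2m}$. By (2), the distribution $LR(s,\cdot)$ on $(0,1)$ is a unit mass at $s$ minus the constant one.

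Let $\|\cdot\|$ be the Lebesgue $L_2$ norm and $f_X$ the design density. Define
$$V(f)=\int f^2f_X,\qquad\|f\|_\mu^2=(V+\mu J)(f),\qquad\langle u,v\rangle_n=\frac1n\sum_{i=1}^nu_iv_i.$$
In $\langle\cdot,\cdot\rangle_n$ and its norm $\|\cdot\|_n$, a function stands for its vector of values at the $x_i$. For $v\in\mathbb R^n$, put $\mathcal Kv=n^{-1}\sum_iv_iR_J(x_i,\cdot)$. Then
$$(\mathcal Kv)(z)=\langle v,R_J(z,\cdot)\rangle_n,\qquad J(\mathcal Kv,f)=\langle v,Pf\rangle_n.\tag{3}$$

## 3. Selection of basis functions

### 3·1. *Design rules and response rules*

A design rule chooses the knots as a function of $x_1,\ldots,x_n$ and independent randomization. The full basis, uniform sampling, space-filling selection and leverage score sampling are examples.

A response rule chooses the indices of the knots as a function of $y_1,\ldots,y_n$ and independent randomization. The adaptive basis sampling of Ma et al. (2015) is a response rule, however the slices and the allocation are computed from the responses.

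Both kinds of rule turn out to be saturated, so our rule uses predictors and responses jointly.

### 3·2. *Nodal selection*

By (3), a vector $e$ is orthogonal to $R_J(z,\cdot)$ exactly when $\mathcal Ke$ vanishes at $z$. If $e$ is close to the noise vector, knots on the zero set of $\mathcal Ke$ therefore keep most of the noise out of the fit.

Confining the knots to a hypersurface might seem to ruin approximation. The directions lost correspond to additive functions vanishing on that hypersurface. For $d\geqslant3$ and a suitably shaped hypersurface, Cauchy's functional equation shows that these are just the multiples of $\mathcal Ke$. Only one direction is lost, and we arrange for the signal to have almost no component along it.

To control the shape, fix a smooth function $\psi$ with compact support in $(0,1/2)$. Take it odd about $1/4$, with $|\psi|\leqslant5$ and $\psi(s)=32(s-1/4)$ on $[1/8,3/8]$. Define two elements of $\mathcal H_J$ by
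$$\Psi_k(x)=\sum_{l=1}^d\psi\{x_{\langle l\rangle}-(k-1)/2\}\qquad(k=1,2).$$
The rule takes a pilot estimator and a target accuracy $\delta=\delta_n$ as inputs. Set
$$\lambda=\delta,\qquad D=\lceil\delta^{-1/r}\rceil,\qquad n_0=\lfloor n/D\rfloor,\qquad t=D^2(\log n)^3/n.$$
Divide $[0,1]$ into $D$ equal cells. Let $\mathcal S$ be the space of additive functions whose components are polynomials of degree less than $2m$ on each cell, with no continuity imposed.

*Step* 1. Reserve the indices $I_0=\{1,\ldots,n_0\}$ as candidates, and split the others into fixed halves $I_1$ and $I_2$. For $i$ in either half, let $\tilde\eta_i$ be the value at $x_i$ of the pilot computed from the other half. Within each half, regress $y$ on $\mathcal N_J$ and $\tilde\eta$, and call the combined residual vector $e^0$. Set $e^0$ and $\tilde\eta$ to zero on $I_0$.

*Step* 2. For $k=1,2$, let $\bar\Psi_k$ minimize
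$$n^{-1}\sum_{i\notin I_0}\{\Psi_k(x_i)-f(x_i)\}^2+\lambda J(f)$$
over $\mathcal H$. Let $w^{(k)}$ have entries $(\Psi_k-\bar\Psi_k)(x_i)/\lambda$ off $I_0$ and zero on $I_0$. Choose $\beta_1,\beta_2\in[-1,1]$, with $\beta_k=1$ for some $k$, such that $w=\beta_1w^{(1)}+\beta_2w^{(2)}$ is orthogonal to $\tilde\eta$. For that $k$ put $A=[1/8,3/8]+(k-1)/2$, and write $\Psi=\beta_1\Psi_1+\beta_2\Psi_2$.

*Step* 3. Put
$$a=\delta+4J(\mathcal Ke^0)^{1/2},\qquad e=e^0+aw,\qquad G=\mathcal Ke/a,$$
and form the slab
$$T=\{x:|G(x)|\leqslant t,\ \text{at most one coordinate of $x$ lies outside $A$}\}.$$

*Step* 4. Let $\hat Q(f)=(n_0t)^{-1}\sum_{i\in I_0,\,x_i\in T}f(x_i)^2$. From the candidates in $T$, select $n^*\leqslant4(2mdD+1)$ knots and weights $\omega_j>0$ such that $Q^*(f)=\sum_j\omega_jf(x_j^*)^2$ satisfies
$$\hat Q\leqslant Q^*\leqslant9\hat Q\quad\text{on }\mathcal S+\mathrm{span}(G).\tag{4}$$

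*Step* 5. Discard the weights, and minimize (1) over $\mathcal H_E$ using all the original observations.

### 3·3. *Computation*

Step 4 is always possible, by the following theorem of Batson et al. (2012). If a quadratic form on a $k$-dimensional space is a sum of squares of linear functionals, then a positively weighted sum of at most $4k$ of these squares lies between the form and nine times the form. The sum can be found in polynomial time. Applying this theorem after random sampling is an idea we take from sampling recovery (Nagel et al., 2022).

Apart from the pilot, the other steps are linear algebra. For cubic splines Step 5 costs $O(nn^{*2})=O(n^{5/4})$. Step 2 uses two full-basis fits, however, so we claim no overall saving in fitting time.

## 4. Convergence rates and lower bounds

### 4·1. *Regularity conditions*

*Condition* 1. The $x_i$ are independent, with a common density $f_X$ bounded away from zero and infinity on $[0,1]^d$.

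*Condition* 2. The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$.

Nodal selection does not require knowledge of $f_X$ or $\sigma$. Let $\rho_\nu$ and $\phi_\nu$ be the eigenvalues and $V$-orthonormal eigenfunctions of $J$ relative to $V$.

*Condition* 3. The function $\eta_0$ belongs to $\mathcal H$, and $\sum_\nu\rho_\nu^2V(\eta_0,\phi_\nu)^2<\infty$.

This is the case $p=2$ of the assumption in Ma et al. (2015). It is equivalent to
$$|J(\eta_0,f)|\leqslant C\|f\|\qquad(f\in\mathcal H).\tag{5}$$
In concrete terms, each component $\eta_{0l}$ lies in $W^{2m,2}$, and its derivatives of orders $m,\ldots,2m-1$ vanish at both endpoints.

*Condition* 4. The given sequence $\delta_n$ satisfies $n^{-1/2}\leqslant\delta_n\leqslant n^{-1/4}$. The pilot computed from either half has error $O_p(\delta_n^2)$ in the loss $V$.

The pilot need not be linear, smooth or additive.

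### 4·2. *Convergence rates*

Proofs are in the Appendix. The first lemma is a stability result for Cauchy's equation, in the spirit of Hyers (1941). It is the only place where $d\geqslant3$ is used.

**Lemma 1.** *Let $d\geqslant3$, and let $G\in\mathcal H_J$ satisfy $J(G-\Psi)\leqslant1/4$. Put $Q(f)=t^{-1}\int_Tf^2$. There are constants $t_0,C>0$, depending only on $d$, such that for $t\leqslant t_0$:*

(i) *the one-dimensional marginal densities of $t^{-1}1_T(x)\,\mathrm dx$ are at most $C$, and $Q(f)\leqslant C\|f\|^2$ for additive $f\in L_2$;*

(ii) *$\|f\|^2\leqslant CQ(f)$ for every additive $f\in L_2$ with $\int fG=0$.*

The next lemma says that the selected space retains the signal and excludes the noise.

**Lemma 2.** *Let $d\geqslant3$. Under Conditions 1–4, nodal selection gives*
$$\text{(i)}\ \inf_{g\in\mathcal H_E}\|g-\eta_0\|_\lambda=O_p(\delta_n),\qquad\text{(ii)}\ \sup_{g\in\mathcal H_E,\ \|g\|_\lambda\leqslant1}|\langle\epsilon,g\rangle_n|=O_p(\delta_n).$$

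For a space of dimension $O(D)$ chosen independently of the errors, the usual bound in (ii) is $(D/n)^{1/2}$. Balancing it against the bias $D^{-r}$ produces the saturated rate. Lemma 2 removes this trade-off and yields our main result.

**Theorem 1.** *Let $d\geqslant3$ and $m\geqslant2$. Under Conditions 1–4, nodal selection chooses $n^*=O(\delta_n^{-1/r})$ data points, and the minimizer of (1) over $\mathcal H_E$ with $\lambda=\delta_n$ satisfies*
$$(V+\lambda J)(\hat\eta_E-\eta_0)=O_p(\delta_n^2).$$
*The bound is uniform over any class of $\eta_0$ on which (5) and Condition 4 hold uniformly.*

**Corollary 1.** *Let $d\geqslant3$ and $m\geqslant2$, and assume Conditions 1–3. Suppose the components of $\eta_0$ lie in $W^{mp,2}$ for a known $p\geqslant2$. Then nodal selection with a piecewise polynomial pilot gives*
$$(V+\lambda J)(\hat\eta_E-\eta_0)=O_p\{n^{-pr/(pr+1)}\},\qquad n^*=O\{n^{p/(2pr+2)}\}.$$

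This is the minimax rate (Stone, 1985), with no upper limit on $p$. For cubic splines and $p=4$, the error is $O_p(n^{-16/17})$ with $O(n^{2/17})$ knots. If $\eta_0$ also lies in a known finite-dimensional space, Theorem 1 gives error $O_p(n^{-1})$ with $O(n^{1/8})$ knots. For the same functions, the theorem of Ma et al. (2015) gives $n^{-8/9}$ with more than $n^{2/9}$ knots.

### 4·3. *Lower bounds*

Both theorems below concern each fixed regression function, not only the worst one in a class. The first shows that the number of knots in Theorem 1 has optimal order.

**Theorem 2.** *Assume Conditions 1 and 3 and $J(\eta_0)>0$. There is $c>0$ such that, for all small $\delta$ and any knots in $[0,1]^d$,*
$$\inf_{g\in\mathcal H_E}V(g-\eta_0)\leqslant\delta^2\quad\text{implies}\quad n^*\geqslant c\,\delta^{-1/r}.$$

**Theorem 3.** *Let $m\geqslant2$, and assume Conditions 1–3 and $J(\eta_0)>0$. Let $\lambda\geqslant n^{-m}$ depend on the data in any way. There is $c>0$ for which the following hold.*

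(i) *For any $d\geqslant1$, and for any design rule or any response rule selecting at most $o(n)$ points,*
$$\mathrm{pr}\{V(\hat\eta_E-\eta_0)\geqslant cn^{-2r/(2r+1)}\}\to1.$$

(ii) *For $d=1$ and any selection rule,*
$$\mathrm{pr}\{(V+\lambda J)(\hat\eta_E-\eta_0)\geqslant cn^{-2r/(2r+1)}\}\to1.$$

The range of $\lambda$ contains, for large $n$, the range $n^*\lambda^{2/r}\to\infty$ of Ma et al. (2015). In the present setting, therefore, their rate at $p=2$ is the best that their sampling scheme can achieve. By Corollary 1, it is not the best that their estimator can achieve with other knots.

## 5. Discussion

Theorem 1 describes what basis selection is capable of. It does not improve on the rate of the pilot, and it takes $\lambda=\delta_n$ rather than a crossvalidated value.

We do not settle the case $d=2$. There Lemma 1 fails, because $\varphi(G_1)-\varphi(-G_2)$ vanishes on the zero set of $G$ for every function $\varphi$. Models with interactions also remain open.

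## Appendix

### A·1. *Preliminaries*

The letters $c$ and $C$ denote positive constants that may change from line to line. High probability means probability tending to one. By Condition 1, $V(f)\asymp\|f\|^2=f_\emptyset^2+\sum_l\|f_l\|^2$ for additive $f$.

On an interval $I$ of length $h$, the Sobolev inequality reads
$$\sup_If^2\leqslant C\Big\{h^{-1}\int_If^2+h^{2m-1}\int_I(f^{(m)})^2\Big\}.$$
Hence
$$\sup f^2\leqslant C\mu^{-1/r}\|f\|_\mu^2\qquad(f\in\mathcal H,\ 0<\mu\leqslant1).\tag{A1}$$
The representers of point evaluation for $\|\cdot\|_\mu$ thus have squared norm at most $C\mu^{-1/r}$. Computing second moments in $\mathcal H$ and in the Hilbert–Schmidt norm gives, for any fixed index set $I$,
$$E\sup_{\|f\|_\mu\leqslant1}\Big\{\frac1n\sum_{i\in I}\epsilon_if(x_i)\Big\}^2\leqslant\frac{C|I|}{n^2\mu^{1/r}},\qquad E\sup_{\|f\|_\mu\leqslant1}\{\|f\|_n^2-V(f)\}^2\leqslant\frac C{n\mu^{2/r}}.\tag{A2}$$
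For $\mu\geqslant cn^{-1/2}$, it follows that $\|f\|_n^2+\mu J(f)\asymp\|f\|_\mu^2$ on $\mathcal H$ with high probability. The same holds when $I_0$ is omitted from the empirical sum.

Partition each axis into equal intervals of length $h\asymp n^{-3/4}$. With high probability each interval contains at most $Cnh$ observations, and the Sobolev inequality then gives
$$\|f\|_n^2\leqslant C\{V(f)+n^{-3m/2}J(f)\}\qquad(f\in\mathcal H).\tag{A3}$$

If $f\in\mathcal H_J$, each of $f_l,\ldots,f_l^{(m-1)}$ has a zero. Since $m\geqslant2$,
$$\sup|f_l|\leqslant\sup|f_l'|\leqslant J(f)^{1/2}.\tag{A4}$$

Finally, let $g-\sum_jc_jR_J(z_j,\cdot)\in\mathcal N_J$, where the first coordinates of the $z_j$ are at distance at least $h$ from each other and from $0$ and $1$. Then
$$\sum_jc_j^2\leqslant C\min\{h^{1-2m}J(g),\ h^{1-4m}\|g\|^2\}.\tag{A5}$$
To see this, take $b\in C_c^\infty(-1/2,1/2)$ with $b(0)=1$ and $\int b=0$, and put $b_j(s)=b\{(s-z_{j\langle1\rangle})/h\}$. By (2), $c_j=\int g_1^{(m)}b_j^{(m)}=\int g_1Lb_j$. The $b_j$ have disjoint supports, so (A5) follows from the Cauchy–Schwarz inequality.

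### A·2. *Proof of Lemma 1*

By (A4), each component of $G$ satisfies
$$|G_l|\leqslant11/2\ \text{on }[0,1],\qquad31\leqslant G_l'\leqslant33\ \text{on }A,\qquad G_l(A)\supset[-3,3].\tag{A6}$$
Fix $l$. Every point of $T$ has some coordinate $k\ne l$ in $A$. With the other coordinates fixed, the values of this coordinate in $A$ for which $|G|\leqslant t$ have measure at most $2t/31$. This proves (i).

For (ii), we first treat a hyperplane, using a compactness argument familiar from additive models (Breiman & Friedman, 1985). For $F=(F_1,\ldots,F_d)\in(L_2[-3,3])^d$, let $q_\tau(F)$ be the integral of $\{\sum_lF_l(s_l)\}^2$ over $\{s\in[-3,3]^d:\sum_ls_l=\tau\}$ with respect to $\mathrm ds_1\cdots\mathrm ds_{d-1}$. If $\pi_k$ is the $k$-fold convolution of the indicator of $[-3,3]$, then
$$q_\tau(F)=\sum_l\int\pi_{d-1}(\tau-s)F_l(s)^2\,\mathrm ds+\sum_{l\ne k}\iint\pi_{d-2}(\tau-s-s')F_l(s)F_k(s')\,\mathrm ds\,\mathrm ds'.$$
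Since $d\geqslant3$, the function $\pi_{d-1}$ is continuous and is positive on $(-6,6)$, and $\pi_{d-2}$ is bounded. The operator of $q_\tau$ is therefore norm-continuous in $\tau$. At $\tau=0$ it is an invertible multiplication operator plus a Hilbert–Schmidt operator. Being nonnegative, it is bounded below on the orthogonal complement of its kernel.

If $q_0(F)=0$, then
$$F_1(s_1)+\cdots+F_{d-1}(s_{d-1})+F_d(-s_1-\cdots-s_{d-1})=0$$
almost everywhere. Differentiating in $s_1$ and $s_2$ in the sense of distributions gives $F_d''=0$. By symmetry every $F_l$ is affine, so $F_l(s)=\alpha s+b_l$ with $\sum_lb_l=0$.

For general $F$, let $F^0=(\alpha s+b_l)_l$ be its projection onto this kernel. Then $|\alpha|\leqslant C\|F\|$ and $q_\tau(F^0)\leqslant C\alpha^2\tau^2$. Hence, for small $|\tau|$,
$$\|F-F^0\|^2\leqslant Cq_\tau(F-F^0)\leqslant C\{q_\tau(F)+\tau^2\|F\|^2\}.$$

Now absorb $f_\emptyset$ into $f_1$ and take $F_l=f_l\circ(G_l|_A)^{-1}$. Put
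$$h_l=f_l-\alpha G_l-b_l,\qquad A_l=A\cap G_l^{-1}[-3,3],\qquad\Xi=Q(f)+t^2\|f\|^2.$$
Averaging over $|\tau|\leqslant t$ and changing variables gives $\sum_l\int_{A_l}h_l^2\leqslant C\Xi$. Also $\sum_lh_l=f-\alpha G$, so $Q(\sum_lh_l)\leqslant C\Xi$.

For fixed $l$, restrict $t^{-1}\mathrm dx$ to the part of $T$ where $x_{\langle k\rangle}\in A_k$ for all $k\ne l$. Its $l$th marginal is bounded below on all of $[0,1]$, because $|G_l|\leqslant11/2$ and $\pi_{d-1}$ is positive on $(-6,6)$. Its other marginals are bounded above and supported on the $A_k$. Integrating the square of $h_l=(f-\alpha G)-\sum_{k\ne l}h_k$ gives $\|h_l\|^2\leqslant C\Xi$.

Thus $\|f-\alpha G\|^2\leqslant C\Xi$. If $\int fG=0$, the left side is at least $\|f\|^2$, and the term $Ct^2\|f\|^2$ can be absorbed for small $t$. ∎

### A·3. *Proof of Lemma 2*

The tuning parameters satisfy
$$D^{-2m}\asymp\delta,\qquad n^{1/(8m)}\leqslant D\leqslant Cn^{1/(4m)},\qquad n_0t\asymp D(\log n)^3,\qquad t=o(\delta).$$

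*The vector $e$.* Let $\epsilon'$ and $\Delta$ equal $\epsilon$ and $\eta_0-\tilde\eta$ off $I_0$, and zero on $I_0$. Treat each half conditionally on the other. Condition 4 gives
$$\|\Delta\|_n=O_p(\delta),\qquad\langle\epsilon',\Delta\rangle_n=O_p(\delta n^{-1/2})=O_p(\delta^2).$$
On each half, $e^0=(I-\Pi)(\epsilon+\Delta)$, where $\Pi$ is a projection of bounded rank that is independent of the errors in that half. Hence $\|e^0-\epsilon'\|_n=O_p(\delta)$. By (3), (A2) and (A4), $J(\mathcal Ke^0)^{1/2}=O_p(\delta)$. Therefore $\delta\leqslant a=O_p(\delta)$.

The normal equations of Step 2 are $\langle w^{(k)},f\rangle_n=J(\bar\Psi_k,f)$ for $f\in\mathcal H$. So $w^{(k)}$ is orthogonal to $\mathcal N_J$, and $\mathcal Kw^{(k)}=P\bar\Psi_k$. Taking $f=\Psi_k-\bar\Psi_k$ gives
$$\lambda^2\|w^{(k)}\|_n^2+\lambda J(f)=\lambda J(\Psi_k,f)\leqslant C\lambda\|f\|.$$
By (A2), the left side is at least $c\|f\|_\lambda^2$ with high probability. It follows that $\|w\|_n\leqslant C$ and $J(\mathcal Kw-\Psi)\leqslant C\lambda$. The choice of $a$ now ensures $J(G-\Psi)\leqslant1/4$ with high probability, so Lemma 1 applies.

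We have also shown that $v=e-\epsilon'$ satisfies $\|v\|_n=O_p(\delta)$. Since $e$ is orthogonal to $\mathcal N_J$ and to $\tilde\eta$, (3) gives
$$J(G,\eta_0)=a^{-1}\langle e,\eta_0\rangle_n=a^{-1}\langle\epsilon'+v,\Delta\rangle_n=O_p(\delta).\tag{A7}$$

*The roughness of $G$.* As $\sum_ie_i=0$, the derivative $G_l^{(2m-1)}$ is a step function with jumps $(-1)^me_i/(an)$ at the points $x_{i\langle l\rangle}$. With high probability, each cell contains at most $Cn/D$ of these points. Order the points within each cell.

By the Cauchy–Schwarz inequality, all partial sums of $v$ within cells are uniformly $O_p(n\delta D^{-1/2})$. Given the design, the partial sums of $\epsilon'$ are at most $dn$ normal variables with variances at most $Cn/D$. Their maximum modulus is $O_p\{(n\log n/D)^{1/2}\}$.

Since $a\geqslant\delta\geqslant n^{-1/2}$, the largest oscillation of $G_l^{(2m-1)}$ on a cell is $O_p\{(\log n/D)^{1/2}\}$. Taylor expansion on each cell gives $G^{\mathcal S}\in\mathcal S$ with
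$$\sup|G-G^{\mathcal S}|=O_p\{\delta(D\log n)^{1/2}\}.\tag{A8}$$

*From the slab to the knots.* Condition on the observations outside $I_0$, which determine $G$ and $T$. Give $\mathcal S\times\mathbb R$ the Euclidean norm $N$ defined by
$$N(s,\alpha)^2=\|s-\alpha G\|^2+\delta^2\alpha^2.$$
Every element of $\mathcal S$ satisfies $\sup s^2\leqslant CD\|s\|^2$. Applying this to $s-\alpha G^{\mathcal S}$ and using (A8), we obtain, uniformly in $(s,\alpha)$,
$$\sup(s-\alpha G)^2\leqslant O_p(D\log n)\,N(s,\alpha)^2.$$

In an $N$-orthonormal basis, the matrix of the form $\hat Q(s-\alpha G)$ is thus a sum of independent nonnegative definite matrices. Each has dimension $k=O(D)$ and norm at most $b=O_p\{(\log n)^{-2}\}$. By Lemma 1(i), the mean of the sum has norm at most $C$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation greater than $\gamma$ in norm by $2k\exp[-\gamma^2/\{2b(C+\gamma/3)\}]$. Hence, uniformly,
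$$\Big|\hat Q(s-\alpha G)-t^{-1}\int_T(s-\alpha G)^2f_X\Big|\leqslant o_p(1)\,N(s,\alpha)^2.\tag{A9}$$

Two consequences hold with high probability. First, (4) and (A9) give $Q^*(s)\leqslant C\|s\|^2$ on $\mathcal S$. Taking $s$ to be an indicator shows that, for every cell $I$ and every $l$,
$$\sum_{j:\,x^*_{j\langle l\rangle}\in I}\omega_j\leqslant C/D.\tag{A10}$$
In particular, $Q^*(G)\leqslant Ct^2\leqslant C\delta^2$.

Second, for $s\in\mathcal S$ take $\alpha=\int sG/\|G\|^2$. By (A6), $\|G\|\geqslant c$, so $|\alpha|\leqslant C\|s\|$. Lemma 1(ii), (A9) and (4) then give
$$\|s-\alpha G\|^2\leqslant C\{Q^*(s)+\delta^2\|s\|^2\}.\tag{A11}$$

*Proof of* (i). We use a duality argument of the kind used for kernel interpolation by Schaback (1999). Let $\zeta$ be the residual of $\eta_0$ after projection onto $\mathcal H_E$ in $\|\cdot\|_\lambda$. Define
$$F(z)=V\{\zeta,R_J(z,\cdot)\},\qquad f=F+\lambda P\zeta.$$
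By (2) and the orthogonality of $\zeta$ to $\mathcal H_E$, the function $f$ vanishes at every knot.

Since $\zeta$ is $V$-orthogonal to $\mathcal N_J$, we have $J(F,\cdot)=V(\zeta,\cdot)$ on $\mathcal H$. Thus $LF_l$ is the $l$th marginal of $\zeta f_X$, and
$$\|F_l^{(2m)}\|\leqslant C\|\zeta\|,\qquad\|f\|\leqslant C\|\zeta\|_\lambda,\qquad J(f,\eta_0)=\|\zeta\|_\lambda^2.$$

On each cell, take Taylor polynomials of degree $2m-1$ for $F_l$ and of degree $m-1$ for $(P\zeta)_l$. They define $s=\sum_ls_l\in\mathcal S$, where the $s_l$ need not be centred, with
$$\frac1D\sum_l\sum_I\sup_I(f_l-s_l)^2\leqslant C\{D^{-4m}\|\zeta\|^2+\lambda^2D^{-2m}J(\zeta)\}\leqslant C\delta^2\|\zeta\|_\lambda^2.$$
Up to a constant, this bounds $\|f-s\|^2$. By (A10), it also bounds $Q^*(s)=Q^*(f-s)$. Now (A11) supplies $\alpha$ with $|\alpha|\leqslant C\|\zeta\|_\lambda$ and $\|f-\alpha G\|\leqslant C\delta\|\zeta\|_\lambda$. By (5) and (A7),
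$$\|\zeta\|_\lambda^2=J(f-\alpha G,\eta_0)+\alpha J(G,\eta_0)\leqslant O_p(\delta)\|\zeta\|_\lambda,$$
which proves (i).

*Proof of* (ii). Put $h=(n_0t)^{-2}/\log n$. By Lemma 1(i), the conditional probability that two candidates in $T$ have first coordinates within $h$ is at most $C(n_0t)^2h\to0$. The probability that one has first coordinate within $h$ of an endpoint is at most $Cn_0th\to0$. So (A5) applies to the knots with high probability.

Let $g\in\mathcal H_E$ have kernel coefficients $c_j$ and satisfy $\|g\|_\lambda\leqslant1$, so that $J(g)\leqslant D^{2m}$. Since $|G|\leqslant t$ at the knots,
$$|\langle e,g\rangle_n|=a\Big|\sum_jc_jG(x_j^*)\Big|\leqslant Cat\,D^{1/2}h^{1/2-m}D^m\leqslant Ca\,\frac{D^{3m+3/2}}n(\log n)^C.$$
As $D^{4m}\leqslant Cn$ and $m\geqslant2$, this is $o_p(\delta)$.

It remains to write $\epsilon=e-v+(\epsilon-\epsilon')$. Uniformly in $g$, we have $|\langle v,g\rangle_n|\leqslant\|v\|_n\|g\|_n=O_p(\delta)$. By (A2) with $I=I_0$, the last term contributes $O_p\{(n_0D)^{1/2}/n\}=O_p(n^{-1/2})$. ∎

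### A·4. *Proofs of Theorem 1 and Corollary 1*

Let $g$ attain the infimum in Lemma 2(i), and put $f=\hat\eta_E-g$. The normal equations give
$$\|f\|_n^2+\lambda J(f)=\langle\epsilon,f\rangle_n+\langle\eta_0-g,f\rangle_n+\lambda J(\eta_0-g,f)-\lambda J(\eta_0,f).$$
By (A2), the left side is at least $c\|f\|_\lambda^2$ with high probability. By Lemma 2, (A2) and (5), the right side is $O_p(\delta)\|f\|_\lambda$. Hence $\|\hat\eta_E-\eta_0\|_\lambda=O_p(\delta)$. The function $\eta_0$ has entered only through (5) and Condition 4, which gives the uniformity. This proves Theorem 1.

For the corollary, take as pilot the least squares fit over additive piecewise polynomials of degree $\lceil mp\rceil$ on $k\asymp n^{1/(2mp+1)}$ equal intervals. On this space $\sup f^2\leqslant CkV(f)$, and $k^2/n\to0$. The argument for (A2) therefore shows that the empirical and population norms are equivalent on it with high probability.

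The space contains $g$ with $V(g-\eta_0)\leqslant Ck^{-2mp}$. The fit minus $g$ is the empirical projection of $\epsilon+\eta_0-g$, so the pilot has error $O_p(k/n+k^{-2mp})$. Apply Theorem 1 with $\delta_n^2=n^{-pr/(pr+1)}$. ∎

### A·5. *Proof of Theorem 2*

Condition 3 gives $J(\eta_0,f)=\sum_l\int f_lL\eta_{0l}$ and $\int L\eta_{0l}=0$. Since $J(\eta_0)>0$, we may relabel the coordinates so that $u=L\eta_{01}\ne0$.

For a multiple $D$ of an integer $\ell$, group the $D$ equal cells of $[0,1]$ into blocks of $\ell$ consecutive cells. Call a cell empty if its interior contains no first coordinate of a knot. Call a block full if it has no empty cell.

**Lemma A1.** *There is $c_0>0$, and for each $\ell$ there is $\gamma_\ell>0$, with the following property for all large multiples $D$ of $\ell$. If some $g\in\mathcal H_E$ has $\|g-\eta_0\|\leqslant\gamma_\ell D^{-2m}$, then at least $c_0D/\ell$ blocks are full.*

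*Proof.* Let $c_j$ be the kernel coefficients of $g$. On every empty cell, $Lg_1$ equals the same constant $\kappa=-\sum_jc_j$.

Take a nonnegative $b\in C_c^\infty(0,1)$ with integral one, and let $b_I$ be its copy on the cell $I$, with the same height. Let $\bar u$ equal $D\int ub_I$ on $I$. Then $\bar u\to u$ in $L_2$, since these averaging operators are uniformly bounded and converge on continuous functions. On an empty cell,
$$\kappa-\bar u=D\int(g_1-\eta_{01})Lb_I.$$
If $O$ is the union of the empty cells, the Cauchy–Schwarz inequality gives
$$\|u-\kappa\|_{L_2(O)}\leqslant CD^{2m}\|g-\eta_0\|+o(1)\leqslant C\gamma_\ell+o(1).$$

As $\int u=0$ and $u\ne0$, there are $\theta,c_0>0$ such that both $\{u\geqslant\theta\}$ and $\{u\leqslant-\theta\}$ have measure at least $3c_0$. On one of these two sets, say $U$, we have $|u-\kappa|\geqslant\theta$. Hence $|U\cap O|\leqslant\{C\gamma_\ell+o(1)\}^2/\theta^2$.

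The set $U$ differs by measure $o(1)$ from a union $U'$ of blocks. The blocks in $U'$ that are not full have total length at most $\ell|U'\cap O|$. This is at most $c_0$ for small $\gamma_\ell$ and large $D$. The full blocks therefore have total length at least $c_0$. ∎

Theorem 2 follows by taking $\ell=1$ and $D=\lfloor c\delta^{-1/r}\rfloor$ with $c$ small. ∎

### A·6. *Proof of Theorem 3*

In this section put $\delta=n^{-2m/(4m+1)}$. Let $D$ be the least multiple of $\ell$ exceeding $n^{1/(4m+1)}$, where $\ell=1$ for part (i). Then $D^{-2m}\asymp(D/n)^{1/2}\asymp\delta$.

Suppose that the loss in question is at most $\gamma^2\delta^2$. We derive a contradiction with high probability when $\gamma<1$ is small enough. The constants below do not depend on $\gamma$.

*A bound on $\lambda$.* Comparison with the zero function gives $\lambda J(\hat\eta_E)\leqslant\|y\|_n^2$. So $J(\hat\eta_E-\eta_0)\leqslant Cn^m$ with high probability, and (A3) gives $\|\hat\eta_E-\eta_0\|_n\leqslant C\gamma\delta$. The normal equations are
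$$\langle\epsilon,g\rangle_n=\langle\hat\eta_E-\eta_0,g\rangle_n+\lambda J(\hat\eta_E,g)\qquad(g\in\mathcal H_E).\tag{A12}$$
By (5), $J(\hat\eta_E,\eta_0)\geqslant J(\eta_0)/2$ for large $n$, so $J(\hat\eta_E)\geqslant J(\eta_0)/4$. Then (A2) with $\mu=1$ gives $|\langle\epsilon,\hat\eta_E\rangle_n|\leqslant O_p(n^{-1/2})J(\hat\eta_E)$. Taking $g=\hat\eta_E$ in (A12) yields $\lambda\leqslant C\gamma\delta$ with high probability.

*Part* (i): *a smooth subspace of $\mathcal H_E$.* By Lemma A1, there are $k\asymp D$ knots whose first coordinates are at distance at least $1/D$ from each other and from the endpoints. Whenever such knots exist, make the following construction, which depends only on the knots and $\eta_0$.

Let $\mathcal H'\subset\mathcal H_J$ consist of the functions whose components vanish on a regular grid of $\lfloor k/(4d)\rfloor$ points. It has codimension at most $k/4$, and Rolle's theorem gives $\sup f^2\leqslant Ck^{1-2m}J(f)$ on it. The kernel matrix of the $k$ knots is therefore the sum of a matrix of rank at most $k/4$ and a nonnegative definite matrix of trace at most $Ck^{2-2m}$.

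Consequently $J(g)\leqslant Ck^{1-2m}\sum_jc_j^2$ on a subspace, of dimension at least $k/2$, of combinations of these $k$ basis functions. By (A5), $J(g)\leqslant CD^{2m}V(g)$ on that subspace. By the min–max principle, the first $\lceil k/2\rceil$ eigenvalues of $J$ relative to $V$ on $\mathcal H_E$ are at most $CD^{2m}$.

Let $\eta_E^0$ be the $V$-projection of $\eta_0$ onto $\mathcal H_E$. Let $\mathcal F$ consist of the functions $g$ in the span of those eigenfunctions for which $J(\eta_E^0,g)=0$. Then $\dim\mathcal F\asymp D$. For $g\in\mathcal F$ with $V(g)=1$,
$$|J(\hat\eta_E,g)|=|J(\hat\eta_E-\eta_E^0,g)|\leqslant CD^{2m}\gamma\delta.$$
Moreover, (A1) and (A2) with $\mu=D^{-2m}$ give $\sup g^2\leqslant CD$ and, uniformly, $\|g\|_n=1+o_p(1)$.

Let $\Phi(x)$ be the vector of values of a $V$-orthonormal basis of $\mathcal F$, so that $|\Phi(x)|^2\leqslant CD$. By (A12), the vector $\xi=n^{-1}\sum_i\epsilon_i\Phi(x_i)$ satisfies
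$$|\xi|\leqslant C\gamma\delta.\tag{A13}$$

*Part* (i): *the noise in this subspace.* We now bound $|\xi|$ from below whenever $\mathcal F$ is defined, without conditioning on the loss. We claim that, given a suitable $\sigma$-field determining the knots,
$$\xi=\xi_0+n^{-1}\sum_iY_i,$$
where $\xi_0$ is fixed and the $Y_i$ are independent and centred, with $E|Y_i|^4\leqslant CD^2$. We claim also that, with high probability, the conditional covariance $\Sigma$ of $\xi$ satisfies $\mathrm{tr}\,\Sigma\geqslant cD/n$ and $\|\Sigma\|\leqslant C/n$.

For a design rule, condition on the design and the randomization. Then $\Sigma$ is $\sigma^2/n$ times the empirical Gram matrix of $\Phi$, and the claims follow.

For a response rule, put $M=\sup|\eta_0|$, and let $I^*$ consist of the unselected indices with $y_i\in[M+1,M+2]$. Since $n^*=o(n)$, we have $|I^*|\geqslant cn$ with high probability. Condition on the responses, the randomization, and the $x_i$ with $i\notin I^*$. The remaining $x_i$ are independent, with densities proportional to
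$$f_X(x)\exp[-\{y_i-\eta_0(x)\}^2/(2\sigma^2)].$$
These densities are uniformly bounded above and below, and $1\leqslant\epsilon_i\leqslant2M+2$. The second moment matrix of $\epsilon_i\Phi(x_i)$ thus has all eigenvalues in $[c,C]$. Centring subtracts a matrix of rank at most one and norm at most $C$, so the claims follow again.

In either case, let $W$ be the projection of $\xi$ onto the orthogonal complement of $\xi_0$. Conditionally,
$$E|W|^2\geqslant\mathrm{tr}\,\Sigma-\|\Sigma\|\geqslant cD/n,\qquad\mathrm{var}(|W|^2)\leqslant2\,\mathrm{tr}(\Sigma^2)+CD^2/n^3=o(D^2/n^2).$$
Chebyshev's inequality gives $|\xi|\geqslant|W|\geqslant c\delta$ with high probability. This contradicts (A13) for small $\gamma$.

*Part* (ii). On each block $B$, let $b_B$ be a copy of one fixed nonzero smooth function supported in the middle third, with height independent of $\ell$ and $D$. In each full block, choose one knot from every second cell. Consecutive chosen knots are between $1/D$ and $3/D$ apart.

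For large $\ell$, the local quasi-interpolant of de Boor & Fix (1973) gives a spline $s_B$ of order $2m$ with these knots, supported inside $B$, such that
$$\sup|(s_B-b_B)^{(j)}|\leqslant CD^j\ell^{-2m}\qquad(j=0,m).$$
Integration by parts gives coefficients $c_j$ with $J(s_B,f)=\sum_jc_jf(x_j^*)$ for all $f\in\mathcal H$. This functional annihilates $\mathcal N_J$, so (2) shows that $s_B\in\mathcal H_E$.

Given the design, the $\langle\epsilon,b_B\rangle_n$ are independent normal variables. With high probability their variances are all of order $\ell/(Dn)$, and all but $c_0D/(2\ell)$ of them exceed $c\{\ell/(Dn)\}^{1/2}$ in modulus.

Form $b=\sum_B\pm b_B$ and $g=\sum_B\pm s_B$ over the full blocks, using the signs of these variables. By Lemma A1, $\langle\epsilon,b\rangle_n\geqslant c\ell^{-1/2}\delta$, whichever blocks are full.

Put $\mu=D^{-2m}$, so that $\|g-b\|_\mu\leqslant C\ell^{-2m}$. Given the design, $\sup_{\|f\|_\mu\leqslant1}\langle\epsilon,f\rangle_n^2$ is a Gaussian quadratic form. By (A1) and (A2), its trace is at most $CD/n$ and, with high probability, its operator norm is at most $C/n$. By Chebyshev's inequality it is at most $C\delta^2$ with high probability. Therefore
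$$\langle\epsilon,g\rangle_n\geqslant(c\ell^{-1/2}-C\ell^{-2m})\delta,$$
with constants independent of $\ell$. Fix $\ell$ so that the bracket is positive.

On the other hand, $\sup|g|\leqslant C$ and $J(g)\leqslant CD^{2m}$. By (A12), (5) and the assumed bound on $V+\lambda J$,
$$\langle\epsilon,g\rangle_n\leqslant C\gamma\delta+C\lambda+\{\lambda J(\hat\eta_E-\eta_0)\}^{1/2}\{\lambda J(g)\}^{1/2}\leqslant C\gamma\delta.$$
This is a contradiction for small $\gamma$. ∎
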